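# Sharp Dependence Exponents for Extreme Value Limits in Two-Sample Covariance Matrix Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum-type test of Cai, Liu, and Xia (2013) for the equality of two $p\times p$ covariance matrices is calibrated by an extreme value limit. That limit was proved when most variables are appreciably correlated with only $p^{o(1)}$ others. This article determines how far the number can be increased. Suppose that the correlations are at most $r<1$ in magnitude, and that each variable has at most $p^\gamma$ correlations above a level $\varepsilon_p=o(1/\log p)$. Under the original moment and dimension conditions, the limit holds whenever $\gamma<1-r^2$, however the correlations are arranged. A normal population shows that it can fail at $\gamma=1-r^2$. The same exponent governs family-wise error rates in sparse support recovery, whereas the sharp exponent for a single row is $1-r$. For the maximum of a Gaussian vector the sharp exponent is also $1-r$, in place of the value $(1-r)/(1+r)$ given by Berman's method. The proofs combine the I-MMSE identity with a small-set expansion argument.

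KEY WORDS: Berman's condition; Extreme value Type I distribution; Poisson approximation; Small-set expansion; Support recovery.

## 1. INTRODUCTION

Many high-dimensional tests reject when the largest of a collection of standardized statistics exceeds a critical value that ignores their dependence. For two covariance matrices, such a test was introduced by Cai, Liu, and Xia (2013), referred to below as CLX. Its level is exact in the limit provided that the correlations of most variables are bounded away from $\pm1$, and that these variables have $o(p^\gamma)$ appreciable correlations for every $\gamma>0$. In genomic applications, coregulated modules can be large. It is thus of interest to know how large they may be before the calibration breaks down.

The largest entry of a sample correlation or covariance matrix has been studied extensively; see Jiang (2004) and Xiao and Wu (2013). Cai and Jiang (2011) allowed banded normal populations with bandwidth $p^{o(1)}$. Shao and Zhou (2014) raised the bandwidth to $o(p^{(1-r^2)/(3+r^2)})$, where $r$ bounds the correlations of most variables. Fan and Jiang (2019) and Jiang and Pham (2023) treated equicorrelated and Toeplitz normal populations. The bootstrap of Chang et al. (2017) avoids conditions of this kind, but it does not identify when the closed-form limit is correct.

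A similar question arises for a Gaussian vector in which each coordinate has $p^\gamma$ appreciable correlations, all at most $r$. The comparison method of Berman (1964) gives the usual limit of the maximum when $\gamma<(1-r)/(1+r)$; see Leadbetter, Lindgren, and Rootzén (1983, chap. 4). This exponent also appears in multiple testing (Liu and Shao 2014). Beyond it, the expected number of pairs of exceedances can diverge. Results in that range are known for particular structures. Examples are the hierarchical models of Derrida (1985) and Bovier and Kurkova (2004), and the row-and-column field of Heiny et al. (2026).

The goal of this article is to find the sharp exponents with no assumption on the arrangement of the correlations. Under the moment and dimension conditions of CLX, their null limit is shown to hold for $\gamma<1-r^2$. At $\gamma=1-r^2$, a block diagonal normal population roughly halves the size of the test, or reduces it further. For larger $\gamma$ the size of the test in this example tends to zero. For Gaussian vectors, and for testing one row, the corresponding boundary is $\gamma=1-r$. Sharpness refers throughout to the whole class of correlation matrices with given $(r,\gamma)$. An individual matrix beyond the boundary may still have the usual limit.

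Section 2 recalls the test. Section 3 presents the main results and compares them with earlier ones. Section 4 treats support recovery and row-by-row testing, and Section 5 discusses remaining questions. All proofs are in Section 6.

## 2. THE TESTING PROCEDURE

Consider two independent iid samples of sizes $n_1$ and $n_2$ from $p$-variate vectors $X$ and $Y$, with covariance matrices $\Sigma_h=(\sigma_{ijh})$, $h=1,2$. Put $n=\max(n_1,n_2)$. The statistics below are location invariant, so we take the unknown means to be zero. Let $\theta_{ij1}=\operatorname{var}(X_iX_j)$ and

$$\hat\sigma_{ij1}=\frac1{n_1}\sum_{k}(X_{ki}-\bar X_i)(X_{kj}-\bar X_j),\qquad \hat\theta_{ij1}=\frac1{n_1}\sum_k\{(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)-\hat\sigma_{ij1}\}^2,$$

with the same definitions for the second sample. The CLX statistics are

$$M_{ij}=\frac{(\hat\sigma_{ij1}-\hat\sigma_{ij2})^2}{\hat\theta_{ij1}/n_1+\hat\theta_{ij2}/n_2},\qquad M_n=\max_{i\le j}M_{ij}.$$

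Write $\lambda(x)=(8\pi)^{-1/2}e^{-x/2}$ and $y_p(x)=4\log p-\log\log p+x$. Define $q_\alpha$ by $e^{-\lambda(q_\alpha)}=1-\alpha$. The test $\Phi_\alpha$ rejects $H_0:\Sigma_1=\Sigma_2$ when $M_n\ge y_p(q_\alpha)$.

## 3. THEORETICAL ANALYSIS OF THE NULL DISTRIBUTION

### 3.1 Definitions and Assumptions

Limits are taken as $n,p\to\infty$, with $r,\gamma\in(0,1)$ fixed. The standard normal upper tail is denoted by $Q$. Let $R_h=(\rho_{ijh})$ be the two correlation matrices, and put $\bar\rho_{ij}=\max_h|\rho_{ijh}|$.

**D($r,\gamma$).** There are a set $\Upsilon$ of $o(p)$ indices and a sequence $\varepsilon_p=o(1/\log p)$ such that, for every $i\notin\Upsilon$,

$$\max_{j\notin\Upsilon,\ j\ne i}\bar\rho_{ij}\le r,\qquad \operatorname{card}\{j\notin\Upsilon:\bar\rho_{ij}>\varepsilon_p\}\le p^\gamma .$$

For a single correlation matrix we take $R_1=R_2$. Condition (C1) of CLX implies D($r,\gamma$) for some $r$ and every $\gamma>0$.

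The other conditions are those of CLX. Let $\tilde X_i=X_i/\sigma_{ii1}^{1/2}$. Each condition is imposed on both populations, and we always assume that $n_1\asymp n_2$ and that $\theta_{ijh}/(\sigma_{iih}\sigma_{jjh})$ is bounded away from zero.

**(C2).** $\log p=o(n^{1/5})$, and $\max_iE\exp(\eta_0\tilde X_i^2)$ is bounded for some $\eta_0>0$.

**(C2\*).** $p=O(n^{\gamma_0})$, and $\max_iE|\tilde X_i|^{4\gamma_0+4+\epsilon}$ is bounded, for some $\gamma_0,\epsilon>0$.

**(C3).** For some $\kappa_1\ge1/3$ and all $i,j,k,l$,
$$EX_iX_jX_kX_l=\kappa_1(\sigma_{ij1}\sigma_{kl1}+\sigma_{ik1}\sigma_{jl1}+\sigma_{il1}\sigma_{jk1}).$$
The constant $\kappa_2$ for $Y$ may differ from $\kappa_1$.

### 3.2 Limiting Null Distribution and Optimality

**Theorem 1.** *Assume (C2) or (C2\*), (C3), and D($r,\gamma$) with $\gamma<1-r^2$. Let $\Lambda$ be a set of $(1+o(1))p^2/2$ pairs $i\le j$ on which $\sigma_{ij1}=\sigma_{ij2}$. Then, for every $x\in\mathbb R$,*

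$$P\Big(\max_{(i,j)\in\Lambda}M_{ij}\le y_p(x)\Big)\to e^{-\lambda(x)} .\tag{1}$$

*In particular, $P(\Phi_\alpha=1)\to\alpha$ under $H_0$.*

To see that the exponent cannot be improved, split $\{1,\dots,p\}$ into consecutive blocks of size $\lfloor p^\gamma\rfloor$, the last one possibly smaller. Let $R(r,\gamma)$ be the correlation matrix with off-diagonal entries $r$ within blocks and $0$ between blocks. It satisfies D($r,\gamma$).

**Theorem 2.** *Let both populations be $N(0,R(r,\gamma))$, with $\log p=o(n^{1/5})$.*

*(i) If $\gamma=1-r^2$, then $\limsup P(M_n\ge y_p(x))\le\lambda(x)/2$ for every $x$. Hence (1) fails.*

*(ii) If $\gamma>1-r^2$, then $M_n/\log p\to4c_{r,\gamma}^2$ in probability, where*
$$c_{r,\gamma}=r\sqrt{1-\gamma}+\sqrt{(1-r^2)\gamma}<1 .$$

At the nominal level $0.05$, the limiting size is thus at most $0.026$ in case (i) and zero in case (ii). Since D($r,\gamma$) weakens as $\gamma$ grows, it guarantees (1) under the stated moment conditions if and only if $\gamma<1-r^2$.

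*Remark 1.* The result has a spectral form, because $\sum_j\rho_{ijh}^2\le\lambda_{\max}(R_h)$. If all off-diagonal correlations are at most $r$ in magnitude, the dependence condition of Theorem 1 holds as soon as $\max_h\lambda_{\max}(R_h)\le p^{1-r^2-\delta}$ for some $\delta>0$. The example in Theorem 2(i) has $\lambda_{\max}\le p^{1-r^2}$.

The method also gives the sharp form of Berman's bound.

**Theorem 3.** *Let $(Z_1,\dots,Z_p)$ be centered Gaussian with unit variances, and let $pQ(t_p)\to\lambda\in(0,\infty)$.*

*(i) If the correlation matrix satisfies D($r,\gamma$) with $\gamma<1-r$, then $\operatorname{card}\{i:Z_i>t_p\}$ and $\operatorname{card}\{i:|Z_i|>t_p\}$ have Poisson limits with means $\lambda$ and $2\lambda$, respectively.*

*(ii) If the correlation matrix is $R(r,1-r)$, then $\limsup P(\max_iZ_i>t_p)\le\lambda/2$ and $\limsup P(\max_i|Z_i|>t_p)\le\lambda$. Both conclusions of (i) therefore fail for small $\lambda$.*

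### 3.3 Comparison with Other Results

For one sample of size $n$ with sample correlations $\hat\rho_{ij}$, let $L_{n,m}=\max_{|i-j|\ge m}|\hat\rho_{ij}|$.

**Proposition 1.** *Suppose that the population is normal, $\log p=o(n^{1/5})$, and $\rho_{ij}=0$ for $|i-j|\ge m$. Suppose also that only $o(p)$ variables have a correlation larger than $r$ in magnitude with another variable. If $m\le p^\gamma$ with $\gamma<1-r^2$, then $P(nL_{n,m}^2\le y_p(x))\to e^{-\lambda(x)}$. This can fail for $m=\lfloor p^{1-r^2}\rfloor$.*

Theorem 2.3 of Shao and Zhou (2014) covers nonnormal populations and larger $p$, but requires $m=o(p^{(1-r^2)/(3+r^2)})$. For $r=1/2$, Proposition 1 raises the exponent from $3/13$ to $3/4$.

The difficulty in Theorem 1 is already visible in the Gaussian limit of the block example. There, the expected number of pairs of exceedances diverges once $\gamma>(1-r^2)/(1+r^2)$. Bonferroni expansions and the usual local form of the Stein–Chen method then give no information. For blocks one can truncate the common factors. The resulting transition, including the factor $1/2$ on the boundary, is that of the generalized random energy model (Derrida 1985; Bovier and Kurkova 2004). Heiny et al. (2026) obtained the usual limit for an array with correlation $r<1/2$ along rows and columns. For fixed $r$, their case corresponds to $\gamma$ just above $1/2$ in Theorem 3, and they also treat $r\to1/2$.

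A general correlation matrix has no designated factors to truncate, and we use two other ideas. The first is that clustering of exceedances, if present, must show up inside a small set of coordinates. This adapts the small-set expansion argument of Arora, Barak, and Steurer (2015). The second is that a small set, regarded as a code for a Gaussian channel, can be decoded, which rules out clustering. Here we use the I-MMSE identity of Guo, Shamai, and Verdú (2005). Related uses of that identity occur in all-or-nothing results (Niles-Weed and Zadik 2020). The passage from a constant to a high probability of correct decoding follows an idea of Tillich and Zémor (2004).

## 4. SUPPORT RECOVERY AND TESTING ROWS

Let $\Psi$ be the support of $\Sigma_1-\Sigma_2$. CLX estimate it by

$$\hat\Psi(y)=\{(i,i):M_{ii}\ge2\log p\}\cup\{(i,j):i\ne j,\ M_{ij}\ge y\}.$$

Their row-by-row procedure rejects the equality of the $i$th rows when $\hat\Psi(y_p(q_\alpha))$ meets row $i$.

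**Theorem 4.** *Assume (C2) or (C2\*), (C3), and D($r,\gamma$) with $\gamma<1-r^2$.*

*(i) If $|\Psi|=o(p^2)$, then $P\{\hat\Psi(y_p(q_\alpha))\not\subset\Psi\}\to\alpha$, and $P\{\hat\Psi(\tau\log p)\not\subset\Psi\}\to1$ for every $\tau<4$.*

*(ii) If only $o(p)$ rows differ, the family-wise error rate of the row-by-row procedure tends to $\alpha$.*

*In contrast, in the setting of Theorem 2(ii), $P\{\hat\Psi(\tau\log p)=\Psi\}\to1$ for every $\tau>4c_{r,\gamma}^2$.*

Thus the optimality of the threshold constant $4$ also ends at $\gamma=1-r^2$. A single row tolerates less dependence than the whole matrix. Put $M_i=\max_{j\ne i}M_{ij}$.

**Theorem 5.** *Assume (C2) or (C2\*), (C3), and D($r,\gamma$) with $\gamma<1-r$. If the $i$th rows of $\Sigma_1$ and $\Sigma_2$ agree, then*

$$P(M_i-2\log p+\log\log p\le x)\to\exp(-\pi^{-1/2}e^{-x/2}).$$

*The conclusion fails when both populations are $N(0,R(r,1-r))$ and $\log p=o(n^{1/5})$.*

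## 5. DISCUSSION

Below the boundary $\gamma=1-r^2$, no arrangement of the correlations affects the limiting law of $M_n$ under our moment conditions. Above it, Theorem 2 gives the first-order behavior for blocks only. We do not know whether $4c_{r,\gamma}^2$ is the smallest possible limit of $M_n/\log p$ in the class.

The proofs give no useful rate of convergence, and they keep $r$ fixed. Condition (C3) is used only for the correlation bound (3) below. It can be replaced by any assumption that implies that bound.

## 6. PROOFS

Write $L=\log p$ and $\varepsilon=\varepsilon_p$. Increasing $\varepsilon$ if necessary, we assume $L^{-2}\le\varepsilon\le L^{-1}$. All statements are for large $p$.

### 6.1 Technical Lemmas

We use two standard facts.

**(F1)** A maximum of centered, jointly Gaussian variables with variances at most $v$ deviates from its mean by at least $d$, in a given direction, with probability at most $e^{-d^2/(2v)}$.

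**(F2)** Let $z$ be uniform on $u$ points of a Euclidean space, and let $g$ be an independent standard Gaussian vector. Then
$$\operatorname{mmse}(s):=E\|z-E(z\mid\sqrt s\,z+g)\|^2\le2(\log u)/s .$$
Indeed, the mutual information between $z$ and $\sqrt s\,z+g$ is at most $\log u$. It equals $\frac12\int_0^s\operatorname{mmse}$, and mmse is nonincreasing (Guo, Shamai, and Verdú 2005).

Let $\tilde\sigma_{ijh}$ be the sample covariances centered at the true means, and put

$$U_{ij}=\frac{\tilde\sigma_{ij1}-\tilde\sigma_{ij2}-\sigma_{ij1}+\sigma_{ij2}}{(\theta_{ij1}/n_1+\theta_{ij2}/n_2)^{1/2}} .$$

Let $(Z_{ij})$ be centered Gaussian with the same covariances as $(U_{ij})$.

**Lemma 1.** *Assume (C2) or (C2\*). For any set $\Lambda$ of pairs with $\sigma_{ij1}=\sigma_{ij2}$,*

$$\max_\Lambda|M_{ij}-U_{ij}^2|=o_P(1),\qquad\sup_t\Big|P\big(\max_\Lambda|U_{ij}|\le t\big)-P\big(\max_\Lambda|Z_{ij}|\le t\big)\Big|\to0 .\tag{2}$$

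*If (C3) also holds and $\bar\rho_{ij},\bar\rho_{kl}\le1/2$, then*

$$|\operatorname{corr}(Z_{ij},Z_{kl})|\le\bar\rho_{ik}\bar\rho_{jl}+\bar\rho_{il}\bar\rho_{jk}+C(\bar\rho_{ij}^2+\bar\rho_{kl}^2).\tag{3}$$

*Proof.* We use Theorem 2.1 of Chernozhukov et al. (2022). It concerns a normalized sum of $N$ independent centered vectors in $\mathbb R^d$. Suppose that each coordinate $\xi$ of each summand satisfies $Ee^{|\xi|/B}\le2$, that the average second moments are bounded below, and that the average fourth moments are $O(B^2)$, where $B\ge1$. Then the error of Gaussian approximation over rectangles is $O((B^2\log^5(dN)/N)^{1/4})$.

The array $(U_{ij})$ is such a sum with $N=n_1+n_2$. Its summands are bounded multiples of the centered products $\tilde X_{ki}\tilde X_{kj}$ and $\tilde Y_{ki}\tilde Y_{kj}$. Under (C2), a constant $B$ gives the second part of (2).

Under (C2\*), the summands have bounded moments of order $\nu=2\gamma_0+2+\epsilon/2$. Truncate them at $n^{1/2-c}$ and recenter. For small $c>0$, the probability that any truncation occurs is $O(np\,n^{-(1/2-c)\nu})=o(1)$. The mean and the covariances of the normalized sum change by $O(n^{-c'})$ for some $c'>0$. The cited theorem applies with $B=O(n^{1/2-c})$.

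The two changes are negligible by Theorems 2 and 3 of Chernozhukov, Chetverikov, and Kato (2015). For a maximum of $d$ standard normal variables, an entrywise covariance change $\Delta$ alters the distribution function by $O(\Delta^{1/3}\{1\vee\log(d/\Delta)\}^{2/3})$, and a shift by $s$ alters it by $O(s\sqrt{\log d})$.

The same approximation shows that $\max|U_{ij}|=O_P(\sqrt L)$ and that the standardized sample means are uniformly $O_P(\sqrt{L/n})$. Lemma 3 of CLX gives $\max|\hat\theta_{ijh}/\theta_{ijh}-1|=o_P(1/L)$. Since $L^3=o(n)$, the first part of (2) follows.

Under (C3), dropping the sample index,
$$\operatorname{cov}(\tilde X_i\tilde X_j,\tilde X_k\tilde X_l)=\kappa(\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk})+(\kappa-1)\rho_{ij}\rho_{kl},$$
and $\operatorname{var}(\tilde X_i\tilde X_j)=\kappa+(2\kappa-1)\rho_{ij}^2$. As $\kappa\ge1/3$, the bound (3) holds within each sample. Each $U_{ij}$ combines two independent standardized terms with coefficients whose squares sum to one. The Cauchy–Schwarz inequality gives (3). ∎

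Let $V=V_p$ be a finite set. A *graph* on $V$ is a symmetric set of ordered pairs of distinct elements. Call a matrix $K$ *factorable* if $K_{ef}=\langle x_e,y_f\rangle$ for vectors of norm at most one. Averages and entrywise products of factorable matrices are factorable.

A graph $\mathcal E$ has *exponent* $h\ge0$ if there is a symmetric factorable matrix $K$ with nonnegative entries such that

$$\min_{(e,f)\in\mathcal E}K_{ef}\ge p^{-o(1)},\qquad\max_e\sum_fK_{ef}\le p^{h+o(1)} .$$

**Lemma 2.** *Let $\mathcal E$ have exponent $h$, and fix $c,\delta>0$. The following holds for all large $p$, uniformly in nonempty $U\subset V$ and in $A$. Let $A$ be a symmetric nonnegative matrix on $U$ that vanishes off $\mathcal E$, has row sums at most one, and has total sum at least $c|U|$. Then some nonempty $S\subset U$ satisfies*

$$|S|\le p^{h+\delta},\qquad\sum_{e,f\in S}A_{ef}\ge p^{-\delta}|S| .$$

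*Proof.* Restrict $K$ to $U$. Put $\mu=(c/2)\min_{\mathcal E}K_{ef}=p^{-o(1)}$, and let $D=p^{h+o(1)}\ge1$ bound the row sums of $K$. Let $A$ have eigenvalues $\nu_a\in[-1,1]$ and orthonormal eigenvectors $v_a$. Then

$$\sum_a\nu_av_a^TKv_a=\sum_{e,f}A_{ef}K_{ef}\ge2\mu|U| .$$

Each $|v_a^TKv_a|$ is at most $D$. Factorability and the Cauchy–Schwarz inequality give $\sum_a|v_a^TKv_a|\le|U|$. Hence at least $\mu|U|/D$ eigenvalues exceed $\mu$ in magnitude.

Fix an integer $k>2h/\delta$, and put $\sigma^2=\mu^{2k+1}/D=p^{-h-o(1)}$. Since $\operatorname{tr}A^{2k}\ge\sigma^2|U|$, some coordinate vector $f_0$ has $\|A^kf_0\|\ge\sigma$. The vectors $f_j=A^jf_0$ are nonnegative and have $\ell_1$ norm at most one. Their Euclidean norms are nonincreasing, so $\|f_{j+1}\|\ge\sigma^{1/k}\|f_j\|$ for some $j<k$.

Set $y=f_j+f_{j+1}$ and $\zeta=\sigma^{2/k}/2$. Then $\|y\|_1\le2$, $\|y\|\ge\sigma$, and

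$$y^TAy\ge2\|f_{j+1}\|^2\ge\zeta\|y\|^2 .$$

Let $\tau=\zeta\sigma^2/8$ and $w=(y-\tau)_+$, taken coordinatewise. The support of $w$ has at most $2/\tau\le p^{h+h/k+o(1)}$ elements. Since $y_ey_f-w_ew_f\le\tau(y_e+y_f)$,

$$w^TAw\ge y^TAy-4\tau\ge\zeta\|y\|^2/2\ge\zeta\|w\|^2/2,$$

and $w\neq0$. By the Cauchy–Schwarz inequality,
$$(w^TAw)^2\le2\|w\|^2\sum_{e,f}A_{ef}\min(w_e^2,w_f^2).$$
With $S_x=\{e:w_e^2>x\}$, it follows that

$$\int_0^\infty\sum_{e,f\in S_x}A_{ef}\,dx\ge\frac{\zeta^2}8\|w\|^2=\frac{\zeta^2}8\int_0^\infty|S_x|\,dx .$$

Some nonempty $S_x$ therefore has $\sum_{e,f\in S_x}A_{ef}\ge\zeta^2|S_x|/8$. Finally, $\zeta^2\ge p^{-2h/k-o(1)}$. ∎

Now let $Z_e=\langle z_e,g\rangle$, $e\in V$, where the $z_e$ are unit vectors and $g$ is standard Gaussian. Suppose that $R_{ef}=\langle z_e,z_f\rangle\le\bar q$ for $e\ne f$, with $\bar q\in(0,1)$ fixed. For a nonempty set $T$ not containing $e$, define

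$$\xi(e,T)=\max_{f\in T}\frac{Z_f-R_{ef}Z_e}{1-R_{ef}},\qquad\text{so that}\qquad\xi(e,T)-Z_e=\max_{f\in T}\frac{Z_f-Z_e}{1-R_{ef}} .$$

The variable $\xi(e,T)$ is independent of $Z_e$. The two maxima have the same mean, and (F1) applies to both with $v=2/(1-\bar q)$.

Call $S\subset V$ *$b_0$-separable* if it can be ordered as $e_1,\dots,e_s$ with

$$E\,\xi(e_k,\{e_{k+1},\dots,e_s\})\le b_0\sqrt L\quad\text{for all }k<s.$$

For $\beta>0$, let $\varphi_e$ be the density of $\beta z_e+g$. For $U\subset V$ and $e,f\in U$, put

$$A^U_{ef}=\int\frac{\varphi_e\varphi_f}{\sum_{e'\in U}\varphi_{e'}} .$$

This matrix is symmetric with row sums one, and it has the following meaning. Draw $I$ uniformly from $U$, observe $\beta z_I+g$, and draw $I'$ from the resulting posterior distribution $\pi$. Then $(I,I')$ has law $A^U/|U|$. We also note that

$$\log\frac{\varphi_f}{\varphi_e}(\beta z_e+g)=\beta(1-R_{ef})\Big(\frac{Z_f-Z_e}{1-R_{ef}}-\beta\Big).\tag{4}$$

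**Lemma 3.** *Fix $0<b_0<b'$, and let $\beta=b'\sqrt L$. There is an $\eta>0$ such that, for large $p$, every $b_0$-separable set $S$ has the following properties.*

*(a) $\sum_{e\ne f\in S}A^U_{ef}\le p^{-\eta}|S|$ for every $U\supset S$.*

*(b) If $t\ge\beta$ and $N_S=\operatorname{card}\{e\in S:Z_e>t\}$, then $E(N_S-1)_+\le p^{-\eta}|S|Q(t)$.*

*Proof.* Put $d=(b'-b_0)\sqrt L/2$ and $\xi_k=\xi(e_k,\{e_{k+1},\dots,e_s\})$. By (F1), each of $\xi_k$ and $\xi_k-Z_{e_k}$ exceeds $\beta-d$ with probability at most $e^{-d^2/(2v)}$.

(a) Since $A^U_{ef}\le A^S_{ef}$ on $S$, we may take $U=S$. We have $P(I=I')=E\sum_e\pi_e^2\ge(E\max_e\pi_e)^2$. Hence

$$\sum_{e\ne f\in S}A^S_{ef}\le2|S|\big(1-E\max_e\pi_e\big)=2\int\Big(\sum_e\varphi_e-\max_e\varphi_e\Big)=2\sum_{k<s}\int\min\Big(\varphi_{e_k},\max_{l>k}\varphi_{e_l}\Big).$$

By (4), each of the last integrals is at most $e^{-d^2/(2v)}+e^{-\beta(1-\bar q)d}$. This is bounded by a negative power of $p$.

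(b) The variable $(N_S-1)_+$ counts the $k$ for which $Z_{e_k}$ and some later coordinate both exceed $t$. Put $y=(1-\bar q)d$. If $t<Z_e\le t+y$ and $Z_f>t$, then $Z_f-R_{ef}Z_e>(1-R_{ef})(t-d)$. By the independence of $\xi_k$ and $Z_{e_k}$, the $k$th event has probability at most

$$Q(t+y)+Q(t)P(\xi_k>\beta-d)\le Q(t)\big(e^{-y^2/2}+e^{-d^2/(2v)}\big).\qquad∎$$

### 6.2 A Poisson Limit Theorem

**Proposition 2.** *Let $(Z_e)_{e\in V}$ be centered Gaussian with unit variances and correlations $R_{ef}$. Suppose that $t/\sqrt L\to b>0$ and $|V|Q(t)\to\lambda\in(0,\infty)$. Assume the following.*

*(G1) There are a fixed number of graphs $\mathcal E_1,\dots,\mathcal E_m$ with exponents $h_l$, and constants $q_l\in[0,1)$, such that*
$$h_l<b^2(1-q_l)/2 .$$
*Uniformly, $R_{ef}\le q_l+o(1)$ on $\mathcal E_l$, and $R_{ef}\le o(1)$ for all distinct pairs outside $\mathcal E=\bigcup_l\mathcal E_l$.*

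*(G2) For some $\varepsilon'=o(1/L)$ and $c_1>0$, every set $B_e=\{f:|R_{ef}|>\varepsilon'\}$ has at most $|V|p^{-c_1}$ elements.*

*Then $N=\operatorname{card}\{e:Z_e>t\}$ converges in distribution to the Poisson law with mean $\lambda$.*

*Proof.* Relabel so that $q_1\ge\dots\ge q_m$, and fix $\bar q\in(q_1,1)$.

*Step 1: small sets are separable.* We prove the following claim by induction on $l$.

> There are $\delta_l>0$ and $b_l\in(0,b)$ such that, for large $p$, every subset of $V$ with at most $p^{h_l+\delta_l}$ elements is $b_l$-separable.

We first record a consequence of the claim for a given $l$. Fix $\eta>0$. Let $A$ be a symmetric nonnegative matrix on $U\subset V$ with row sums at most one. Suppose that $\sum_{e\ne f\in S}A_{ef}\le p^{-\eta}|S|$ for all $b_l$-separable $S\subset U$. Then

$$\sum_{(e,f)\in\mathcal E_l}A_{ef}=o(|U|),\quad\text{uniformly in }U\text{ and }A.\tag{5}$$

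Otherwise Lemma 2, applied to the restriction of $A$ to $\mathcal E_l$ with $\delta<\min(\delta_l,\eta)$, would give a contradiction.

Suppose now that the claim holds for all indices below $l$; this is vacuous for $l=1$. Choose $b'<b$, larger than all the earlier $b_j$, and $\delta_l>0$ so that

$$\omega:=\frac{2(h_l+\delta_l)}{b'^2(1-q_l)}<1 .$$

Let $2\le|U|\le p^{h_l+\delta_l}$, and form $(I,I')$ on $U$ with $\beta=b'\sqrt L$. By Lemma 3(a) and (5), the pair $(I,I')$ belongs to $\mathcal E_1\cup\dots\cup\mathcal E_{l-1}$ with probability $o(1)$. Every other pair of distinct elements has correlation at most $q_l+o(1)$. Since $I$ and $I'$ are conditionally iid given the observation, (F2) gives

$$\omega(1-q_l)\ge\operatorname{mmse}(\beta^2)=1-ER_{II'}\ge(1-q_l)P(I\ne I')-o(1).$$

Thus $P(I=I')\ge c:=(1-\omega)/2$, uniformly in $U$.

The maximum likelihood estimator of $I$ is correct with probability $E\max_e\pi_e\ge P(I=I')\ge c$. By (4), some $e\in U$ therefore satisfies

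$$P\{\xi(e,U\setminus\{e\})-Z_e\le\beta\}\ge c .$$

By (F1),
$$E\,\xi(e,U\setminus\{e\})\le\beta+\sqrt{2v\log(1/c)}\le b_l\sqrt L,\qquad b_l:=(b'+b)/2.$$
Remove $e$ from $U$ and repeat. This produces the required ordering and proves the claim.

*Step 2: exceedances do not cluster.* Let $\chi_e=1\{Z_e>t\}$. Let $H$ and $H'$ be the sums of $\chi_e\chi_f$ over ordered pairs of distinct elements in $\mathcal E$ and outside $\mathcal E$, respectively. Thus $H+H'=N(N-1)$.

With the convention $0/0=0$, the matrix
$$A_{ef}=E(\chi_e\chi_f/N)/Q(t)$$
is symmetric with row sums one. It also satisfies $\sum_{e\ne f\in S}A_{ef}\le E(N_S-1)_+/Q(t)$. Apply Lemma 3(b) with $b'\in(\max_lb_l,b)$, and then (5) with $U=V$. We obtain

$$E(H/N)=o(|V|Q(t))=o(1).\tag{6}$$

If $R_{ef}\le a$ with $0\le a\le1/2$, differentiation of the bivariate normal tail in the correlation gives

$$E\chi_e\chi_f\le Q(t)^2+ae^{-t^2/(1+a)} .$$

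For $f\notin B_e$ this is $(1+o(1))Q(t)^2$, because $\varepsilon't^2\to0$. For any distinct pair outside $\mathcal E$ it is at most $Q(t)^2p^{o(1)}$. By (G2),

$$\sum_e\ \sum_{f\in B_e\setminus\{e\},\ (e,f)\notin\mathcal E}E\chi_e\chi_f\to0,\qquad EH'=O(1).\tag{7}$$

Let $N^*$ count the $e$ for which $\chi_e\chi_f=1$ for some $\mathcal E$-neighbor $f$. Fix $k\ge1$. On $\{N\le k\}$ we have $N^*\le H\le kH/N$. On $\{N>k\}$ we have
$$N^*\le2(N-1)\le2H/N+2H'/k .$$
By (6) and (7), $\limsup EN^*\le C/k$. Hence

$$EN^*\to0 .\tag{8}$$

*Step 3: Poisson approximation.* Let $Z^+$ be independent of the field and have the standard normal law conditioned to exceed $t$. For fixed $e$, the variables
$$Z_f^e=Z_f+R_{ef}(Z^+-Z_e)$$
have the law of the field given $\chi_e=1$. Put $N_e=\operatorname{card}\{f\ne e:Z_f^e>t\}$.

For any set of integers, the solution $\psi$ of the Stein–Chen equation satisfies $|\psi|\le1$ (Barbour, Holst, and Janson 1992, Lemma 1.1.1). Also,
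$$E\{(EN)\psi(N+1)-N\psi(N)\}=Q(t)\sum_eE\{\psi(N+1)-\psi(N_e+1)\}.$$
The total variation distance from $N$ to the Poisson law with mean $EN$ is therefore at most $2Q(t)\sum_eP(N\ne N_e)$.

The event $N\ne N_e$ requires one of the following.

1. $Z_f>t$ for some $f\in B_e$. This has probability at most $|B_e|Q(t)=o(1)$.
2. $Z_f^e>t$ for some $\mathcal E$-neighbor $f$ of $e$. After multiplication by $Q(t)$ and summation over $e$, these probabilities give $EN^*$, which tends to zero by (8).
3. $Z^e_f>t$ for some other $f\in B_e\setminus\{e\}$. The corresponding sum tends to zero by (7).
4. For some $f\notin B_e$, exactly one of $Z_f$ and $Z_f^e$ exceeds $t$. This has probability at most
$$P(|Z^+-Z_e|>2t)+|V|\,P(|Z_e-t|\le2\varepsilon't)=o(1)+O(\varepsilon't^2)=o(1).$$

The bounds in cases 1 and 4 are uniform in $e$, and $|V|Q(t)$ is bounded. The proposition follows. ∎

### 6.3 Proof of Theorem 1

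Put $t^2=y_p(x)$, so that $t/\sqrt L\to2$ and $p^2Q(t)\to\lambda(x)$. By Lemma 1 and the continuity of the limit, it suffices to prove that $P(\max_\Lambda|Z_{ij}|\le t)\to e^{-\lambda(x)}$.

Work with indices outside $\Upsilon$, and write $i\sim k$ if $\bar\rho_{ik}>\varepsilon$. Let $c_{ij}$ be the number of $k$ with both $k\sim i$ and $k\sim j$. Then $\sum_{i,j}c_{ij}\le p^{1+2\gamma}$.

Call a pair $\{i,j\}$ in $\Lambda$ *good* if $i,j\notin\Upsilon$, $i\not\sim j$, and $c_{ij}\le p^{2\gamma-1}L$. Only $o(p^2)$ pairs of $\Lambda$ are not good, and a union bound allows us to discard them. Let $V$ consist of two copies of each good pair, carrying the variables $Z_{ij}$ and $-Z_{ij}$. Then $|V|Q(t)\to\lambda(x)$. For elements $e,f$ with underlying pairs $\{i,j\},\{k,l\}$, (3) gives

$$|R_{ef}|\le\bar\rho_{ik}\bar\rho_{jl}+\bar\rho_{il}\bar\rho_{jk}+C\varepsilon^2 .\tag{9}$$

If $|R_{ef}|>3\varepsilon$, then $i\sim k$ and $j\sim l$ for some labeling of the pairs. So (G2) holds with $|B_e|\le4p^{2\gamma}$.

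To verify (G1), put $a=1/\log L$, $\ell=2\lceil L/\log L\rceil$, and

$$K_{ik}=(\rho_{ik1}^\ell+\rho_{ik2}^\ell)/2 .\tag{10}$$

By the Schur product theorem, $K$ is a correlation matrix, and its entries are nonnegative. We have $K_{ik}\ge a^\ell/2=p^{-o(1)}$ if $\bar\rho_{ik}\ge a$, and $K_{ik}\le p^{-2}$ if $i\not\sim k$. The row sums of $K$ are at most $p^\gamma+1$. We define three graphs on $V$.

*The graph $\mathcal E_1$.* Join distinct $e$ and $f$ if their pairs can be labeled so that $i=k$ and $\bar\rho_{jl}\ge a$. The average of $1\{i=k\}K_{jl}$ over the four labelings is symmetric and factorable, with row sums $O(p^\gamma)$. Hence $h_1=\gamma$. The two copies of one pair have correlation $-1$. On the other edges, (9) gives $R_{ef}\le r+o(1)$. Thus $q_1=r$.

*The graph $\mathcal E_2$.* Join $e$ and $f$ if $\bar\rho_{ik},\bar\rho_{il},\bar\rho_{jk},\bar\rho_{jl}$ are all at least $a$. Since the pairs are good, they are then disjoint. If $\gamma<1/2$, good pairs have $c_{ij}=0$, so this graph is empty and is omitted. If $\gamma\ge1/2$, use the symmetric factorable matrix $K_{ik}K_{il}K_{jk}K_{jl}$. Its row sums are at most
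$$2\Big(\sum_kK_{ik}K_{jk}\Big)^2\le2(c_{ij}+1)^2\le p^{4\gamma-2+o(1)} .$$
Hence $h_2=4\gamma-2$. By (9), $q_2=2r^2$, which is less than one because $1/2\le\gamma<1-r^2$.

*The graph $\mathcal E_3$.* Join $e$ and $f$ if their pairs are disjoint, $(e,f)\notin\mathcal E_2$, and $\bar\rho_{ik},\bar\rho_{jl}\ge a$ for some labeling. The matrix $(K_{ik}K_{jl}+K_{il}K_{jk})/2$ gives $h_3=2\gamma$. The second product in (9) is at most $a$, so $q_3=r^2$.

For all remaining pairs of distinct elements, (9) gives $|R_{ef}|\le2a+o(1)=o(1)$. With $b=2$, the inequalities required in (G1) are

$$\gamma<2(1-r),\qquad4\gamma-2<2(1-2r^2),\qquad2\gamma<2(1-r^2).$$

The last two are each equivalent to $\gamma<1-r^2$. The first follows from $1-r^2\le2(1-r)$. Proposition 2 completes the proof. ∎

### 6.4 Proofs of the Other Results

*Proof of Theorem 3.* (i) The indices in $\Upsilon$ can be discarded by a union bound. Let $V$ consist of the other indices, taken with both signs in the two-sided case. Join distinct elements whose correlation is at least $a$ in magnitude. By (10), this graph has exponent $\gamma$. Proposition 2 applies with $b=\sqrt2$ and $q_1=r$.

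(ii) Write $Z_i=\sqrt r\,G_B+\sqrt{1-r}\,W_i$, where $B$ is the block of $i$ and the $G_B$ and $W_i$ are independent standard normal variables. There are $(1+o(1))p^r$ blocks, so $\max_B|G_B|\le\sqrt{2rL}$ with probability tending to one.

Given $Z_i=z$, the law of $G_B$ is $N(\sqrt r\,z,1-r)$. Since $t_p-\sqrt{2L}\to0$,

$$P(Z_i>t_p,\ G_B\le\sqrt{2rL})\le(1/2+o(1))Q(t_p).$$

Summing over $i$ gives the first bound, and symmetry gives the second. ∎

*Proof of Theorem 2.* By Lemma 1 we may work with $(Z_{ij})$. Let $\{f_B\}$ and $\{e_i\}$ be distinct coordinate vectors, and put $u_i=\sqrt r\,f_B+\sqrt{1-r}\,e_i$ for $i\in B$. Let $\Gamma$ be a symmetric matrix with independent centered normal entries on and above the diagonal, of variance $2$ on the diagonal and $1$ off it. We can take

$$Z_{ij}=u_i^T\Gamma u_j\big/\sqrt{1+\rho_{ij}^2}.$$

Separating the term in $f_B^T\Gamma f_{B'}$ gives, for $i\in B$ and $j\in B'$,

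$$Z_{ij}=\sqrt q\,G_{BB'}+\sqrt{1-q}\,W_{ij}.\tag{11}$$

Here the $G_{BB'}$ are iid standard normal, and the $W_{ij}$ are standard normal and independent of all the $G_{BB'}$. We have $q=r^2$ if $B\ne B'$ or $i=j$, and $q=2r^2/(1+r^2)$ otherwise.

(i) Let $t^2=y_p(x)$. The $o(p^2)$ entries with $B=B'$ are negligible. There are $O(p^{2r^2})$ pairs of blocks, so $\max|G_{BB'}|\le2r\sqrt L$ with probability tending to one. Since $t-2\sqrt L\to0$, conditioning on $Z_{ij}$ as in the preceding proof gives, for $B\neq B'$,

$$P(Z_{ij}>t,\ G_{BB'}\le2r\sqrt L)\le(1/2+o(1))Q(t).$$

Sum over the at most $p^2$ signed entries. This proves the bound, and $\lambda(x)/2<1-e^{-\lambda(x)}$ whenever $\lambda(x)\le1$.

(ii) Consider a family of the form (11) with a common $q$, with $p^{u+o(1)}$ variables $G$ and $p^{u+w+o(1)}$ entries, where $u/(u+w)\le q$. By union bounds, uniformly over the family,
$$G^2\le(2u+o_P(1))L,\qquad G^2+W^2\le(2u+2w+o_P(1))L .$$
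Maximizing (11) under these constraints yields

$$\max|Z_{ij}|\le\big(\sqrt{2qu}+\sqrt{2(1-q)w}+o_P(1)\big)\sqrt L .$$

There are three families, and $u/(u+w)\le q$ holds for each because $1-\gamma<r^2$.

| Entries | $u$ | $w$ | Bound on $\max\lvert Z_{ij}\rvert/\sqrt L$ |
|---|---|---|---|
| $B\ne B'$ | $2(1-\gamma)$ | $2\gamma$ | $2c_{r,\gamma}$ |
| $B=B'$, $i\ne j$ | $1-\gamma$ | $2\gamma$ | $2c_{r,\gamma}/\sqrt{1+r^2}$ |
| $i=j$ | $1-\gamma$ | $\gamma$ | $\sqrt2\,c_{r,\gamma}$ |

For the lower bound, choose the pair of distinct full blocks with the largest $G_{BB'}$. This value is $(2\sqrt{1-\gamma}+o_P(1))\sqrt L$, and the choice is independent of the $W_{ij}$.

On that pair of blocks, the $W_{ij}$ form an $m\times m$ array with $m=\lfloor p^\gamma\rfloor$. The correlation is $r'=r/(1+r)<1/2$ within a row or column, and zero otherwise. Theorem 3(i) applies in dimension $m^2$ with any exponent in $(1/2,1-r')$. It gives $\max W_{ij}=(2\sqrt\gamma+o_P(1))\sqrt L$. By (11), $\max Z_{ij}\ge(2c_{r,\gamma}-o_P(1))\sqrt L$.

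Finally, $c_{r,\gamma}<1$ by the Cauchy–Schwarz inequality, since $\gamma\ne1-r^2$. ∎

*Proof of Proposition 1.* Standardize the population, and put $U_{ij}=n^{-1/2}\sum_kX_{ki}X_{kj}$ for $|i-j|\ge m$. The sample means and variances are uniformly within $O_P(\sqrt{L/n})$ of $0$ and $1$. Hence $n\hat\rho_{ij}^2=U_{ij}^2+o_P(1)$ uniformly.

The Gaussian approximation in Lemma 1 and the bound (3) hold for this array. Condition D($r,\gamma'$) holds for any $\gamma'\in(\gamma,1-r^2)$. The argument of Section 6.3 therefore gives the limit. For $R(r,1-r^2)$ and $m=\lfloor p^{1-r^2}\rfloor$, all pairs with $|i-j|\ge m$ lie in different blocks, and the proof of Theorem 2(i) applies. ∎

*Proof of Theorem 4.* By Lemma 1 and a union bound, with probability tending to one no $i$ with $\sigma_{ii1}=\sigma_{ii2}$ has $M_{ii}\ge2\log p$. For (i), apply Theorem 1 to the off-diagonal pairs outside $\Psi$. For (ii), apply it to the off-diagonal pairs that meet a row on which the two matrices agree. The last assertion follows from Theorem 2(ii). ∎

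*Proof of Theorem 5.* For $h=1,2$, let $T_h=\{j\notin\Upsilon:\rho_{ijh}^2>2\varepsilon\}$. Consider the sum of the standardized variables in $T_h$, each multiplied by the sign of $\rho_{ijh}$. Its variance is at most $|T_h|p^\gamma+\varepsilon|T_h|^2$. Its covariance with the $i$th standardized variable is at least $\sqrt{2\varepsilon}\,|T_h|$. The Cauchy–Schwarz inequality gives $|T_h|\le p^\gamma/\varepsilon=o(p)$.

For $j,l$ outside $\Upsilon\cup T_1\cup T_2\cup\{i\}$, (3) gives
$$|\operatorname{corr}(Z_{ij},Z_{il})|\le\bar\rho_{jl}+C\varepsilon .$$
So $(Z_{ij})_{j\ne i}$ satisfies D($r',\gamma'$) for any $r'>r$ and $\gamma'>\gamma$. Choose these with $\gamma'<1-r'$. Theorem 3(i) and Lemma 1 give the limit, because $2pQ(t)\to\pi^{-1/2}e^{-x/2}$ when $t^2=2L-\log L+x$.

For $R(r,1-r)$, the variables $Z_{ij}$ with $j$ outside the block of $i$ have correlations $\rho_{jl}$. The other $o(p)$ variables are negligible. Theorem 3(ii) shows that the limit fails. ∎
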